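# Sharp rates for the structured nonnegative factorization of distance matrices, with an application to clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a distance matrix $P$ can be approximated, in the worst case, by a product $VAV^\top$ of nonnegative matrices with $A$ of size $a\times a$. The error is the Kullback–Leibler divergence divided by the element sum of $P$. For $P_{kl}=\|y_k-y_l\|_2^s$, with $0<s<2$ and arbitrary points of $\mathbb{R}^n$, the worst-case error has order exactly $a^{-1-2s/n}$, with constants depending only on $n$ and $s$. Over all distance matrices of negative type it lies between $1/(16(a+1))$ and $16/(a+1)$. Both lower bounds hold for every nonnegative approximant of rank at most $a$. We apply the results to the clustering relaxation of Vanluyten, Willems and De Moor. For Euclidean distances on a sufficiently large cubic grid in fixed dimension, the relaxation lowers the optimal value by a factor at least of order $a$. On such a grid, every factorization within a constant factor of the optimum has a column whose support spans a constant fraction of the width of the grid.

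*Keywords:* Structured nonnegative matrix factorization; Distance matrix; Kullback–Leibler divergence; Negative type; Clustering

## 1. Introduction

A clustering of $p$ points into $a$ groups compresses their distance matrix $P$: each distance is replaced by the mean distance between two groups. The compressed matrix has the form $VAV^\top$, where $V$ is the membership matrix. Vanluyten, Willems and De Moor [18] relax $V$ to an arbitrary nonnegative matrix and give multiplicative updates under which the Kullback–Leibler divergence $D(P\|VAV^\top)$ does not increase. They select the number of clusters from a plot of this divergence against $a$. Their results do not say how low this curve can be brought, by their algorithm or by any other.

Other work on factorizations of distance matrices has gone in two directions. The first concerns exact nonnegative factorizations of squared distances on a line [5,11]. The least dimension of an exact symmetric factorization $VAV^\top$ is studied in [13] as the SNT-rank, and it is at most $2\lceil\log_2p\rceil$ for the matrix with entries $(k-l)^2$ [7]. For unsquared Euclidean distances between distinct points, $P$ is nonsingular, so only approximation is possible. The second direction concerns fast algorithms that compete with the truncated singular value decomposition [1,2,12]. There the error is the Frobenius norm and the factors have arbitrary signs. The same is true of the classical singular value estimates for kernels with a singularity on the diagonal [6]. We know of no earlier bounds of sharp order for approximating distance matrices by nonnegative factors in the Kullback–Leibler divergence.

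In this paper, we find the worst-case order of the relative divergence for two classes of matrices. For the $s$th power of the Euclidean distance in $\mathbb{R}^n$, with $n$ and $0<s<2$ fixed, it is $a^{-1-2s/n}$. For matrices of negative type, with no bound on the dimension, it is $a^{-1}$. The upper bounds require no assumption on the number, spread or distribution of the points. The exponent $1+2s/n$ is the one that singular value asymptotics give for the squared Frobenius error of uniformly distributed points. It survives although the factors must be nonnegative and although the divergence weighs errors at small distances more heavily. To attain it, we let distant parts of the data share a column of $V$, and we prove that for Euclidean distances on a grid this cannot be avoided.

Section 2 states the problems and reduces them to points on a sphere. In Section 3, we construct the approximations in fixed dimension, and in Section 4 we show that their order is optimal. Section 5 treats matrices of negative type. In Section 6, we compare the relaxed problem with the clustering problem.

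We use the following notation. The vector of ones is $e$, and $\sigma(P)=e^\top Pe$ is the element sum of $P$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Floors of vectors are taken coordinatewise, and $\mathbb{E}$ denotes expectation. A *nonnegative product* is a function $u(x)v(y)$ with $u,v\geqslant0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$ and $s$. All distance matrices are assumed nonzero.

## 2. Structured approximation of distance matrices

For $u,v\geqslant 0$ let $\phi(u,v)=u\log(u/v)-u+v$, where $\phi(0,v)=v$ and $\phi(u,0)=\infty$ for $u>0$. Then $D(P\|Q)=\sum_{kl}\phi(P_{kl},Q_{kl})$. With this cost, the clustering problem of [18, Section 6] and its relaxation are as follows.

**Problem 1.** Given a distance matrix $P\in\mathbb{R}_+^{p\times p}$ and $a$, minimize $D(P\|VAV^\top)$ over $V\in\{0,1\}^{p\times a}$ with $Ve=e$, and $A=A^\top\in\mathbb{R}_+^{a\times a}$.

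**Problem 2.** Minimize the same function over $V\in\mathbb{R}_+^{p\times a}$ and $A=A^\top\in\mathbb{R}_+^{a\times a}$.

In Problem 1, the best $A$ for a given $V$ is the matrix of mean distances between clusters. We write $\delta_a^{\rm cl}(P)$ and $\delta_a(P)$ for the infima in Problems 1 and 2, divided by $\sigma(P)$. They do not depend on the unit of length.

The function $\phi$ is jointly convex and homogeneous of degree one, hence subadditive. We also need three inequalities:

$$\phi(u,v)\geqslant(\sqrt u-\sqrt v)^2, \tag{1}$$

$$\phi(u,u+f+g)\leqslant f^2/u+g\qquad(u>0,\ f,g\geqslant0), \tag{2}$$

$$\phi(u,v)\geqslant z(v-u)-uz^2\qquad(|z|\leqslant1/2). \tag{3}$$

Inequality (1) follows from $\log t\leqslant t-1$ with $t=\sqrt{v/u}$. Taking $t=u/v$ gives $\phi(u,v)\leqslant(u-v)^2/v$, which together with $\partial\phi/\partial v\leqslant1$ gives (2). For (3), the minimum over $v$ of $\phi(u,v)-z(v-u)$ is attained at $v=u/(1-z)$ and equals $u(z+\log(1-z))\geqslant-uz^2$.

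The symmetric structure can be obtained by doubling the inner dimension, as in [13, Proposition 2.3]. If $Q=UW^\top$ with $U,W\in\mathbb{R}_+^{p\times m}$, then $(Q+Q^\top)/2$ is feasible in Problem 2 with $V=[U\ \ W]$. Since $P$ is symmetric, convexity gives

$$\sigma(P)\,\delta_{2m}(P)\leqslant D(P\|UW^\top). \tag{4}$$

The largest distance may far exceed the mean distance. Stereographic projection removes this difficulty, because it changes $P$ only by a diagonal congruence.

**Lemma 1.** *Let $P_{kl}=\|y_k-y_l\|^s$ with $y_1,\ldots,y_p\in\mathbb{R}^n$ and $0<s\leqslant2$. There are unit vectors $z_k\in\mathbb{R}^{n+1}$ and weights $\omega_k>0$ such that*

$$P_{kl}=\omega_k\omega_l\left(\frac{\|z_k-z_l\|}{2}\right)^s,\qquad\Big(\sum_k\omega_k\Big)^2\leqslant4\sigma(P).$$

*For $s=2$, the factor $4$ can be replaced by $2$.*

**Proof.** Place the origin at a data point whose row sum in $P$ is smallest. The statement is invariant under scaling, so we may assume $\sum_k\|y_k\|^s=p$. Then $\sigma(P)\geqslant p^2$. Put

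$$z_k=\frac{(2y_k,\ \|y_k\|^2-1)}{1+\|y_k\|^2},\qquad\omega_k=(1+\|y_k\|^2)^{s/2}.$$

The formula for $P_{kl}$ follows from

$$\|z_k-z_l\|^2=\frac{4\|y_k-y_l\|^2}{(1+\|y_k\|^2)(1+\|y_l\|^2)}.$$

Since $\omega_k\leqslant1+\|y_k\|^s$, we have $\sum_k\omega_k\leqslant2p$. For $s=2$, place the origin at the centroid instead. The same scaling then gives $\sigma(P)=2p^2$. □

## 3. Approximation in fixed dimension

We first approximate the function $\|x-y\|^s$ on a set $X\subset[0,1)^d$. The *cube of level $j$ and index $I\in\mathbb{Z}^d$* is $2^{-j}(I+[0,1)^d)$. Let $\Lambda\geqslant1$ and $\nu>0$. We say that $X$ has *growth* $(\Lambda,\nu)$ if, for all integers $j\geqslant0$ and $K\geqslant1$, every $K\times\cdots\times K$ array of adjacent cubes of level $j$ contains at most $\Lambda K^\nu$ cubes that meet $X$.

The construction borrows two devices. The partition of $X\times X$ into well separated pairs of cubes comes from the fast multipole method [10]. Merging nonnegative terms by a random hash function, so that all errors have one sign, comes from the count-min sketch [8]. Storing coarse grids exactly and hashing fine ones is also used in computer graphics [16]. Here the expansion on each pair of cubes has to consist of nonnegative terms. In addition, the hash function must never merge nearby cubes, so that its errors fall on large entries, where they cost little.

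**Theorem 1.** *Let $X\subset[0,1)^d$ have growth $(\Lambda,\nu)$, and let $s>0$. For every integer $J\geqslant0$ there is a random function $Q$ on $X\times X$ that is a sum of at most $C2^{J\nu}$ nonnegative products and satisfies*

$$Q(x,y)\geqslant\|x-y\|^s,\qquad\mathbb{E}\,\phi\big(\|x-y\|^s,Q(x,y)\big)\leqslant C\,2^{-J(\nu+2s)}$$

*for all $x,y\in X$. Here $C$ depends only on $d,\Lambda,\nu$ and $s$.*

**Proof.** Constants in this proof depend on $d,\Lambda,\nu$ and $s$.

*Step 1: an exact expansion.* Write $I_j(x)=\lfloor2^jx\rfloor$ and $\xi_j(x)=2^jx-I_j(x)\in[0,1)^d$. Let $T$ be a positive integer, to be fixed below. The *level* of a pair $x\neq y$ is the least $j$ with $\|I_j(x)-I_j(y)\|_\infty>T$. We have $I_0=0$ and $I_j-2I_{j-1}\in\{0,1\}^d$. Hence the level $j$ is at least $1$, and the offset $w=I_j(x)-I_j(y)$ lies in the finite set

$$\mathcal W=\{w\in\mathbb{Z}^d:\ T<\|w\|_\infty\leqslant2T+1\}.$$

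Whether a pair has level $j$ depends only on $I_j(x)$ and $I_j(y)$. For $w\in\mathcal W$, let $\mathcal I_{j,w}$ be the set of indices $I$ such that the level $j$ cubes $I$ and $I-w$ both meet $X$, and pairs taken from these two cubes have level $j$.

For a pair of level $j$ and offset $w$, put $\xi=\xi_j(x)$ and $\eta=\xi_j(y)$. Then

$$\|x-y\|^s=2^{-js}\|w\|^s(1+q_w)^{s/2},\qquad q_w(\xi,\eta)=\frac{2\langle w,\xi-\eta\rangle+\|\xi-\eta\|^2}{\|w\|^2}.$$

For a power series $f=\sum f_{\alpha\beta}\xi^\alpha\eta^\beta$ in multi-index notation, define the submultiplicative norm

$$N(f)=\sum_{\alpha\beta}|f_{\alpha\beta}|\,2^{s(|\alpha|+|\beta|)}.$$

We have $N(q_w)\leqslant C/T$, with $C$ independent of $T$. By the binomial series, we can fix $T=T(d,s)$ so that $N(q_w)<1$ and $N((1+q_w)^{s/2}-1)\leqslant1$ for all $w\in\mathcal W$.

Let $f_{w\alpha\beta}$, for $(\alpha,\beta)\neq(0,0)$, be the coefficients of $(1+q_w)^{s/2}-1$. Set

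$$g_{w\alpha\beta}=|f_{w\alpha\beta}|+f_{w\alpha\beta}\,\xi^\alpha\eta^\beta,\qquad g_{w00}=1-\sum_{(\alpha,\beta)\neq(0,0)}|f_{w\alpha\beta}|.$$

On $[0,1)^d\times[0,1)^d$ these functions sum to $(1+q_w)^{s/2}$ and satisfy $0\leqslant g_{w\alpha\beta}\leqslant2\cdot2^{-s(|\alpha|+|\beta|)}$. Each is a sum of at most two nonnegative products, because

$$1\pm uv=\tfrac12(1+u)(1\pm v)+\tfrac12(1-u)(1\mp v).$$

Call $\gamma=(j,w,\alpha,\beta)$, with $j\geqslant1$, a *type*, and let $m=|\alpha|+|\beta|$ be its degree. On all of $X\times X$ define

$$G_\gamma(x,y)=2^{-js}\|w\|^s\,g_{w\alpha\beta}(\xi_j(x),\xi_j(y)).$$

Let $\chi_\gamma(x,y)$ be $1$ if $I_j(x)=I_j(y)+w\in\mathcal I_{j,w}$, and $0$ otherwise. Then

$$\|x-y\|^s=\sum_\gamma\chi_\gamma(x,y)G_\gamma(x,y),\qquad0\leqslant G_\gamma\leqslant C2^{-(j+m)s}. \tag{5}$$

The identity also holds for $x=y$, where both sides vanish. Each $G_\gamma$ is a sum of at most two nonnegative products. Each $\chi_\gamma$ is a sum of $|\mathcal I_{j,w}|\leqslant\Lambda2^{j\nu}$ nonnegative products.

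*Step 2: compressing one type.* Fix $\gamma$ and an integer $K\geqslant1$. Divide $\mathcal I_{j,w}$ into groups according to the value of $\lfloor I/K\rfloor$. Each group has at most $\Lambda K^\nu$ members. Label the members of each group by a uniformly random injection into $\{1,\ldots,\lceil\Lambda K^\nu\rceil\}$, independently for different groups. Define

$$h(I)=\big(\lfloor I/K\rfloor\bmod(2T+4),\ \text{label of }I\big).$$

The function $h$ takes at most $CK^\nu$ values. For $I\neq I'$, the event $h(I)=h(I')$ has probability at most $K^{-\nu}$. It can occur only if the two groups are different and congruent modulo $2T+4$. In that case $\|I-I'\|_\infty\geqslant(2T+3)K$.

Let $\widetilde\chi_\gamma(x,y)$ be $1$ if the indices $I=I_j(x)$ and $I'=I_j(y)+w$ both lie in $\mathcal I_{j,w}$ and $h(I)=h(I')$. Otherwise let it be $0$. Splitting according to the common value of $h$ shows that $\widetilde\chi_\gamma G_\gamma$ is a sum of at most $CK^\nu$ nonnegative products.

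The error $F_\gamma=(\widetilde\chi_\gamma-\chi_\gamma)G_\gamma$ is nonnegative. If $F_\gamma(x,y)>0$, then $I\neq I'$ and $h(I)=h(I')$. Since $2^j(x-y)=I-I'+w+\xi_j(x)-\xi_j(y)$, this forces

$$2^j\|x-y\|\geqslant(2T+3)K-(2T+2)\geqslant K.$$

Thus either $F_\gamma(x,y)=0$ for every labeling, or $(2^j\|x-y\|/K)^s\geqslant1$. In both cases, (5) gives

$$\mathbb{E}F_\gamma(x,y)^2\leqslant C\,2^{-2(j+m)s}K^{-\nu}\left(\frac{2^j\|x-y\|}{K}\right)^s\leqslant C\,2^{-(j+m)s}K^{-\nu-s}\|x-y\|^s. \tag{6}$$

*Step 3: dividing the products among the types.* The types with $j\leqslant J$ and $m\leqslant2(J-j)$ are kept exactly. The number of nonnegative products that they need is at most

$$C\sum_{j\leqslant J}(2(J-j)+1)^{2d}\,2^{j\nu}\leqslant C2^{J\nu}.$$

For every other type put $t=j+m-J$. If $j\leqslant J$, then $t>J-j$ and $m=t+(J-j)\leqslant2t$. If $j>J$, then $m<t$. In both cases $t\geqslant1$ and $m\leqslant2t$. Since $t$ and $m$ determine $j$, at most $Ct^{2d}$ of these types have a given value of $t$. Let

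$$\varepsilon=\frac{s}{2(\nu+s)}.$$

The types with $\varepsilon t\leqslant J$ are compressed as in Step 2, with $K=\lceil2^{J-\varepsilon t}\rceil$. They need at most

$$C\sum_{t\geqslant1}t^{2d}\,2^{(J-\varepsilon t)\nu}\leqslant C2^{J\nu}$$

nonnegative products. For each of them, (6) yields

$$\mathbb{E}F_\gamma(x,y)^2\leqslant C\,2^{-J(\nu+2s)}\,2^{-ts/2}\|x-y\|^s.$$

Let $F$ be the sum of their errors. Since $\sum_tt^{2d}2^{-ts/4}$ converges, Minkowski's inequality gives

$$\mathbb{E}F(x,y)^2\leqslant C\,2^{-J(\nu+2s)}\|x-y\|^s. \tag{7}$$

The remaining types have $\varepsilon t>J$, that is, $ts/2>J(\nu+s)$. By (5), their total contribution is everywhere at most a number

$$b=C\,2^{-Js}\sum_{t>J/\varepsilon}t^{2d}2^{-ts}\leqslant C\,2^{-J(\nu+2s)}.$$

We replace all of them together by the constant $b$, which is a single nonnegative product.

The resulting function is $Q=\|x-y\|^s+F+R$, with $0\leqslant R\leqslant b$. For $x\neq y$, the claimed bound follows from (2) and (7). For $x=y$, we have $F=0$ and $\phi(0,Q)\leqslant b$. □

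Together with Lemma 1, this gives a bound for every data set.

**Theorem 2.** *Let $n\geqslant1$, $0<s\leqslant2$, and $P_{kl}=\|y_k-y_l\|^s$ with $y_1,\ldots,y_p\in\mathbb{R}^n$. Then, for every $a\geqslant1$,*

$$\delta_a(P)\leqslant C\,a^{-1-2s/n}.$$

**Proof.** Take $z_k$ and $\omega_k$ from Lemma 1 and put $x_k=z_k/4+e/2$. These points lie on a fixed sphere $X\subset[0,1)^{n+1}$, and

$$P_{kl}=2^s\omega_k\omega_l\|x_k-x_l\|^s.$$

The sphere is covered by $2(n+1)$ graphs over subsets of coordinate hyperplanes, each with Lipschitz constant at most $\sqrt{n+1}$. Such a graph meets a bounded number of cubes in each stack of cubes perpendicular to its hyperplane. Hence $X$ has growth $(\Lambda,n)$, with $\Lambda$ depending only on $n$.

Let $Q$ be the function of Theorem 1, and form the matrix with entries $2^s\omega_k\omega_lQ(x_k,x_l)$. By homogeneity of $\phi$, its expected divergence from $P$ is at most

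$$C2^{-J(n+2s)}\Big(\sum_k\omega_k\Big)^2\leqslant C2^{-J(n+2s)}\sigma(P).$$

Some realization satisfies this bound. By (4), there is a constant $C_1$ such that $\delta_a(P)\leqslant C2^{-J(n+2s)}$ whenever $a\geqslant C_12^{Jn}$. For $a\geqslant C_1$, take the largest such $J$.

For $a<C_1$, use the approximation $\omega\omega^\top$. Since $\phi(u,1)\leqslant1$ for $0\leqslant u\leqslant1$, it gives $\delta_a(P)\leqslant4$. □

## 4. Lower bounds

The lower bounds use only the rank of the approximant. The Eckart–Young theorem does not apply directly, since $\phi(u,v)$ grows only linearly in $v$. We apply (3) to the entries of a projection instead.

**Lemma 2.** *Let $P\in\mathbb{R}_+^{p\times p}$, $p\geqslant2$, be symmetric with entries at most $M$. Suppose that $\lambda>0$ and $f^\top Pf\leqslant-\lambda\|f\|^2$ whenever $e^\top f=0$. Then every nonnegative matrix $Q$ of rank at most $r$ satisfies*

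$$D(P\|Q)\geqslant\frac{\lambda^2(p-r-1)}{4M}.$$

**Proof.** Taking for $f$ a difference of two standard basis vectors shows that $\lambda\leqslant M$. Let $\Pi$ be the orthogonal projection onto $\ker Q\cap e^\perp$. This space has dimension $m\geqslant p-r-1$, and

$$\operatorname{tr}(Q\Pi)=0,\qquad\operatorname{tr}(P\Pi)\leqslant-\lambda m,\qquad\sum_{kl}\Pi_{kl}^2=m,\qquad|\Pi_{kl}|\leqslant1.$$

Apply (3) to the entry $(k,l)$ with $z=\lambda\Pi_{kl}/(2M)$ and sum. This gives

$$D(P\|Q)\geqslant\frac{\lambda^2m}{2M}-\frac{\lambda^2m}{4M}=\frac{\lambda^2m}{4M}.\qquad\square$$

Let $P^{(L)}$ be the matrix with entries $\|x-y\|^s$, where $x$ and $y$ range over the grid $\{0,\ldots,L-1\}^n$. Note that

$$\sigma(P^{(L)})\leqslant CL^{2n+s}. \tag{8}$$

To find a suitable $\lambda$, we use a Fourier estimate of a kind that is standard in radial basis function interpolation; see [3,4].

**Lemma 3.** *Let $0<s<2$, and let $r$ be a real number with $1\leqslant r\leqslant L^n/4$. Every nonnegative matrix $Q$ of rank at most $r$ satisfies*

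$$D(P^{(L)}\|Q)\geqslant c\,L^{2n+s}\,r^{-1-2s/n}.$$

**Proof.** Put $K=\lceil(4r)^{1/n}\rceil\leqslant L$ and $b=\lfloor L/K\rfloor\geqslant L/(2K)$. The grid contains the disjoint blocks $bI+\{0,\ldots,b-1\}^n$, for $I\in\{0,\ldots,K-1\}^n$. Let the columns of $Z$ be their indicator vectors, and put $\overline P=Z^\top P^{(L)}Z$. Since $\phi$ is nonnegative and subadditive,

$$D(P^{(L)}\|Q)\geqslant D(\overline P\,\|\,Z^\top QZ).$$

The matrix $Z^\top QZ$ has rank at most $r$. The entries of $\overline P$ are at most $Cb^{2n}L^s$.

For $0<s<2$, rotation invariance and scaling show that

$$\|x\|^s=\kappa\int_{\mathbb{R}^n}\frac{1-\cos\langle\theta,x\rangle}{\|\theta\|^{n+s}}\,d\theta$$

with $\kappa=\kappa(n,s)>0$. If $e^\top f=0$, it follows that

$$-f^\top\overline Pf=\kappa\int_{\mathbb{R}^n}\Big|\sum_If_I\exp({\rm i}b\langle\theta,I\rangle)\Big|^2\ \prod_{\mu=1}^n\left|\frac{\sin(b\theta_\mu/2)}{\sin(\theta_\mu/2)}\right|^2\frac{d\theta}{\|\theta\|^{n+s}}.$$

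Restrict the integral to $[-\pi/b,\pi/b]^n$. On this cube the product is at least $(2b/\pi)^{2n}$, and $\|\theta\|^{-n-s}\geqslant cb^{n+s}$. By Parseval's identity, the first factor integrates to $(2\pi/b)^n\|f\|^2$. Hence Lemma 2 applies to $\overline P$ with $\lambda=cb^{2n+s}$. Since $K^n-r-1\geqslant K^n/2$, we obtain

$$D(P^{(L)}\|Q)\geqslant c\,b^{2n+2s}L^{-s}K^n\geqslant c\,L^{2n+s}K^{-n-2s}.$$

Finally, $K\leqslant Cr^{1/n}$. □

**Theorem 3.** *Let $n\geqslant1$ and $0<s<2$. For $1\leqslant a\leqslant L^n/4$,*

$$c\,a^{-1-2s/n}\leqslant\delta_a(P^{(L)})\leqslant C\,a^{-1-2s/n}.$$

*The lower bound remains valid when $VAV^\top$ is replaced by any nonnegative matrix of rank at most $a$. Consequently, for every $a\geqslant1$, the supremum of $\delta_a(P)$ over the matrices $P_{kl}=\|y_k-y_l\|^s$ of finite point sets in $\mathbb{R}^n$ lies between the same two bounds.*

**Proof.** Combine Theorem 2, Lemma 3 and (8). For the last statement, choose $L$ with $L^n\geqslant4a$. □

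The lower bound does not cover $s=2$, where $P$ has rank at most $n+2$.

## 5. Matrices of negative type

The constant in Theorem 2 grows with $n$. We now show that the rate $1/a$ holds with a constant that does not.

A symmetric matrix $P$ with zero diagonal is of *negative type* if $f^\top Pf\leqslant0$ whenever $e^\top f=0$. By Schoenberg's theorem, this holds exactly when $P_{kl}=\|y_k-y_l\|^2$ for points $y_k$ of some Euclidean space. The class contains the matrices of Theorem 2 in every dimension, and all $\ell_q$ distance matrices with $1\leqslant q\leqslant2$; see [9].

We represent $P$, up to a diagonal congruence, as an average of zero-one matrices with inner dimension four. The representation uses Krivine's device of transforming inner products before taking Gaussian signs [14]. A related representation of inner products is due to Regev and Toner [17]. We then sample from the average. Rates of order $1/a$ for mixtures in the Kullback–Leibler divergence go back to Li and Barron [15], with constants that depend on the mixture and its components. Here the constant is absolute.

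**Theorem 4.** *For every $a\geqslant1$,*

$$\frac1{16(a+1)}\leqslant\sup_P\ \delta_a(P)\leqslant\frac{16}{a+1},$$

*where $P$ ranges over the nonzero matrices of negative type of all sizes. The lower bound holds for the distance matrix of a regular simplex with $2a+2$ vertices, even when all nonnegative approximants of rank at most $a$ are allowed.*

**Proof.** Apply Lemma 1 with $s=2$, and put $t_{kl}=\langle z_k,z_l\rangle$ and $\theta_{kl}=(1-t_{kl})/4$. Then

$$P_{kl}=2\omega_k\omega_l\theta_{kl},\qquad\Big(\sum_k\omega_k\Big)^2\leqslant2\sigma(P).$$

By the product formula for the cosine,

$$\Gamma_{kl}:=\cos\Big(\frac\pi2\sqrt{1-t_{kl}}\Big)=\prod_{r=1,3,5,\ldots}\Big(1-\frac1{r^2}+\frac{t_{kl}}{r^2}\Big).$$

Each factor defines a positive semidefinite matrix. By the Schur product theorem, $\Gamma$ is positive semidefinite, and its diagonal entries are $1$. The coordinates $k$ and $l$ of a centered Gaussian vector with covariance $\Gamma$ have opposite signs with probability

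$$\frac{\arccos\Gamma_{kl}}\pi=\frac12\sqrt{1-t_{kl}}.$$

Two independent such vectors assign to each point a sign pattern in $\{-1,1\}^2$. The patterns of $k$ and $l$ are negatives of each other with probability $\theta_{kl}$.

Repeat this experiment independently $m=\lfloor a/4\rfloor$ times. Let $B_{kl}$ count the repetitions in which $k$ and $l$ receive opposite patterns, and put

$$Q_{kl}=2\omega_k\omega_l\,\frac{B_{kl}+1}{m+1}.$$

If $m=0$, then $Q=2\omega\omega^\top$. Otherwise, give $V$ one column for each repetition and each pattern. Its $k$th entry is $\omega_k$ if point $k$ received that pattern, and $0$ if not. The term $\omega_k\omega_lB_{kl}$ is obtained by pairing the columns of opposite patterns within each repetition. The term $\omega_k\omega_l$ needs no further column, since the four columns of one repetition sum to $\omega$. Thus $Q=VAV^\top$ with $A$ symmetric and nonnegative, of dimension at most $a$.

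Fix $k,l$ and write $\theta=\theta_{kl}$ and $Y=(B_{kl}+1)/(m+1)$. As $B_{kl}$ is binomial,

$$\mathbb{E}\,\frac\theta Y=1-(1-\theta)^{m+1}\leqslant1,\qquad\mathbb{E}Y-\theta=\frac{1-\theta}{m+1}.$$

By Jensen's inequality, the logarithmic term of $\phi(\theta,Y)$ has nonpositive expectation. Hence $\mathbb{E}\,\phi(\theta,Y)\leqslant1/(m+1)$, also when $\theta=0$. Therefore

$$\mathbb{E}\,D(P\|Q)\leqslant\frac{2(\sum_k\omega_k)^2}{m+1}\leqslant\frac{4\sigma(P)}{m+1}\leqslant\frac{16\,\sigma(P)}{a+1}.$$

For the lower bound, let $p=2a+2$ and let all off-diagonal entries of $P$ equal $1$. Lemma 2 applies with $\lambda=M=1$ and gives $D(P\|Q)\geqslant(a+1)/4$. Since $\sigma(P)=(2a+2)(2a+1)$, the relative divergence is at least $1/(16a+8)$. □

## 6. Application to clustering

We now take the Euclidean distance, $s=1$, as in the experiment of [18]. By Theorem 2, every data set in $\mathbb{R}^n$ has $\delta_a(P)\leqslant Ca^{-1-2/n}$, whether or not it contains clusters. The next theorem shows that a partition can be much worse.

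**Theorem 5.** *Let $s=1$, $p=L^n$ and $1\leqslant a\leqslant p/4$. Then*

$$\delta_a^{\rm cl}(P^{(L)})\geqslant c\,a^{-2/n},\qquad\text{and hence}\qquad\frac{\delta_a^{\rm cl}(P^{(L)})}{\delta_a(P^{(L)})}\geqslant c\,a.$$

**Proof.** Let $Q=VAV^\top$ be feasible in Problem 1, and let $D_x$ be the contribution of row $x$ to $D(P^{(L)}\|Q)$. If $x$ and $x'$ lie in the same cluster, their rows in $Q$ coincide. By (1), and since all distances are at most $\sqrt nL$,

$$2(D_x+D_{x'})\geqslant\sum_y\Big(\sqrt{\|x-y\|}-\sqrt{\|x'-y\|}\Big)^2\geqslant\frac c{L^3}\sum_y\big(\|x-y\|^2-\|x'-y\|^2\big)^2.$$

The expression in the last brackets is affine in $y$. Its variance over the grid is $\|x-x'\|^2(L^2-1)/3$. As $L\geqslant2$, we get

$$D_x+D_{x'}\geqslant c\,p\,\|x-x'\|^2/L. \tag{9}$$

Consider a cluster $S$ with $m\geqslant2$ points. An open ball of radius $\rho$ around a lattice point contains at most $\max\{1,(3\rho)^n\}$ lattice points. So for every $x\in S$, at least half of the points of $S$ are at distance at least $(m/2)^{1/n}/3$ from $x$. Averaging (9) over $x,x'\in S$ gives

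$$\sum_{x\in S}D_x\geqslant c\,p\,m^{1+2/n}/L.$$

The clusters with at least $p/(2a)\geqslant2$ points contain at least half of the grid. Summing over them yields

$$D(P^{(L)}\|Q)\geqslant c\,p^2(p/a)^{2/n}/L=c\,L^{2n+1}a^{-2/n}.$$

Now use (8) and Theorem 2. □

One might expect the gain of the relaxation to come from letting neighboring clusters overlap. The next theorem shows that local overlap does not suffice to reach the optimal rate.

**Theorem 6.** *Let $s=1$, $p=L^n$ and $1\leqslant a\leqslant2^{-2n-3}p$. Let $\ell$ be an integer with $1\leqslant\ell\leqslant L$. Suppose that $V\in\mathbb{R}_+^{p\times a}$, and that $\|x-x'\|_\infty\leqslant\ell$ whenever $x$ and $x'$ lie in the support of the same column of $V$. Then, for every $A\in\mathbb{R}_+^{a\times a}$,*

$$\frac{D(P^{(L)}\|VAV^\top)}{\sigma(P^{(L)})}\geqslant c\ \frac L\ell\ a^{-1-2/n}.$$

**Proof.** The grid contains a regular array of $G=\lfloor L/\ell\rfloor^n\geqslant(L/(2\ell))^n$ disjoint subgrids of side $\ell$. The support of a column meets at most $2^n$ of them. If some subgrid meets no support, then $VAV^\top$ has a zero row and the divergence is infinite. We may therefore assume $G\leqslant2^na$.

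Put $r=2^{n+1}a/G$. Then $2\leqslant r\leqslant\ell^n/4$. At least half of the subgrids meet at most $r$ supports. On each of these, the principal submatrix of $VAV^\top$ has rank at most $r$, while that of $P^{(L)}$ equals $P^{(\ell)}$. Lemma 3 gives

$$D(P^{(L)}\|VAV^\top)\geqslant c\,G\,\ell^{2n+1}(G/a)^{1+2/n}\geqslant c\,L^{2n+2}\ell^{-1}a^{-1-2/n}.$$

The claim follows from (8). □

A partition of the grid into $a$ equal cubes has cells of side about $La^{-1/n}$. If the supports of the columns have diameters of this order, Theorem 6 bounds the relative divergence below by a constant times $a^{-1-1/n}$. This misses the optimum by a factor of order $a^{1/n}$.

In the other direction, suppose that a factorization is within a factor $\tau$ of the optimum of Problem 2, for a grid as in Theorem 6. Theorems 2 and 6 then show that some column of $V$ has a support of diameter at least $cL/\tau$. This bound does not shrink as $a$ grows. It concerns the supports of the columns, and makes no claim about the partition obtained by taking the largest entry in each row of $V$.

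## 7. Conclusion

We determined the worst-case order of the relative Kullback–Leibler divergence for the approximation $P\simeq VAV^\top$ of distance matrices. It is $a^{-1-2s/n}$ for the $s$th power of the Euclidean distance in $\mathbb{R}^n$, with $n$ and $0<s<2$ fixed, and $a^{-1}$ for matrices of negative type. No algorithm can improve these orders, even if the factors may have arbitrary signs and only their product is nonnegative. For Euclidean distances on large grids, the relaxation gains a factor at least of order $a$ over clustering, and reaching its optimal order requires a column with widely spread support. The constants in fixed dimension are large, and we have not determined the order when $n$ grows with $a$ more slowly than in the simplex example.
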